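\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\skal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of the Glivenko--Cantelli theorem\\ for multivariate Brenier distribution functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boeckel, Spokoiny and Suvorikova showed that the empirical Brenier distribution function of a compactly supported measure converges almost surely, uniformly on $\R^d$, whenever the population function is continuous. We give a short proof of their theorem in its full generality, which allows any compact convex reference set. The proof rests on one finite-sample inequality, obtained by evaluating two minimisation problems at the midpoint of their solutions. It needs no duality or uniqueness theorem of optimal transport, and no convergence of potentials, plans or subdifferentials. The same inequality gives a rate of convergence in the H\"older case.
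\end{abstract}

\tableofcontents

\section{Introduction}

Glivenko and Cantelli showed in 1933 that the empirical distribution function of a real i.i.d.\ sample converges uniformly with probability one. The uniformity comes from monotonicity. A continuous distribution function is an increasing map that carries the law of the data to $\mathcal U[0,1]$, and this description makes sense in $\R^d$ once ``increasing'' is read as follows.

\begin{definition}[Cyclical monotonicity]
A map $T$ from $S\subset\R^d$ to $\R^d$ is cyclically monotone if, for all $a_0,\dots,a_k\in S$ and with $a_{k+1}=a_0$,
\begin{equation}\label{eq:cm}
\sum_{j=0}^{k}\skal{a_j}{T(a_{j+1})-T(a_j)}\le 0 .
\end{equation}
\end{definition}

Let $\mu$ and $\nu$ belong to $\mathcal P_2^{ac}(\R^d)$, the class of absolutely continuous laws with a finite second moment. By \citet{brenier}, some cyclically monotone $T$ pushes $\mu$ forward to $\nu$, written $T\#\mu=\nu$. \citet{cghh} used such maps to define multivariate ranks, and proved that the empirical versions converge uniformly on compact subsets of the interior of the support. \citet{bss} continued the population and empirical maps to functions $F,F_n$ on all of $\R^d$, with values in the compact convex set $N=\supp(\nu)$. Their main theorem, Theorem~\ref{thm:GC} below, states that $F_n\to F$ uniformly on $\R^d$ if $\mu$ has compact support and $F$ is continuous.

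Their proof has two stages. The first extracts a uniform limit of the empirical potentials by the Arzel\`a--Ascoli theorem and identifies it through the Kantorovich dual problem, which requires uniqueness of the dual solution. The second is a four-step lemma that turns convergence of potentials into uniform convergence of the subdifferentials of their conjugates.

Related theorems are due to \citet{hallin}, \citet{delara}, \citet{gs} and \citet{segers}. These authors also identify a limiting plan, potential or graph by a uniqueness theorem, and then treat compact sets and the behaviour at infinity separately. They allow $\mu$ to have unbounded support, which we do not. For uniformity on all of $\R^d$, however, they need $N$ to be a ball or at least strictly convex. Their results therefore do not contain Theorem~\ref{thm:GC}, which covers the cube; Appendix~\ref{sec:counter} explains the difference.

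The proof given here compares $F_n$ with $F$ directly, at a fixed $n$. The points $F(x)$ and $F_n(x)$ minimise $\psi-\skal{x}{\cdot}$ and $\psi_n-\skal{x}{\cdot}$ over $N$, where $\psi$ and $\psi_n$ are the two potentials. Test both minima at the midpoint $z$ of $F(x)$ and $F_n(x)$, and add. The linear terms cancel, leaving
\begin{equation}\label{eq:idea}
\psi(F(x))+\psi_n(F_n(x))\le\psi(z)+\psi_n(z).
\end{equation}
Thus large $x$ need no special treatment. We then put the linear terms back with a sample point in place of $x$, and average over the sample. Only one error term remains, a distance between two discrete approximations of $\nu$.

\begin{definition}[$1$-Wasserstein distance]
For probability measures $\rho,\rho'$ on $N$,
\[
W_1(\rho,\rho')\eqdef\sup\Bigl\{\int f\,d(\rho-\rho') : f\colon N\to\R \text{ is $1$-Lipschitz}\Bigr\}.
\]
\end{definition}

Both steps have precedents. Midpoint comparisons are classical in the theory of uniformly convex functions \citep{aze}, and \citet[Lemma~4.4]{agt} use a midpoint to pass from a transport cost to a uniform bound. The point $z$ and the gap $G$ defined below already occur in the subdifferential lemma of \citet{bss}, where $\psi_n\to\psi$ is a hypothesis. The averaging step is a standard computation in the stability theory of transport maps. In particular, \citet[Theorem~2.1]{dgs}, building on \citet{gigli}, integrate potentials against $F\#\mu_n-\nu_n$ to obtain $L^2$ bounds for Lipschitz $F$. See \citet{cpp} for $L^1$ bounds in terms of $W_1$ without continuity. What we add is that \eqref{eq:idea} converts such an average directly into a bound valid for every $x$, so that one never has to show that $\psi_n$ is close to $\psi$.

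Section~\ref{sec:BDF} gives the definitions and results, and Appendix~\ref{sec:proofs} the proofs. Appendix~\ref{sec:aux} proves the two textbook facts on weak convergence that we use.

\section{Brenier distribution function}\label{sec:BDF}

Throughout, $\mu,\nu\in\mathcal P_2^{ac}(\R^d)$, the set $M=\supp(\mu)$ is compact, $N=\supp(\nu)$ is compact and convex, and $R\eqdef\max_{a\in M}\norm a$.

We recall the construction of \citet{bss}. Let $T$ be cyclically monotone on a set $S\subset M$, and fix $a_0\in S$. The \emph{potential} of $T$ is the function from \citet[proof of Theorem~24.8]{rock},
\begin{equation}\label{eq:rock}
\psi(y)\eqdef\sup_{k\ge0,\ a_1,\dots,a_k\in S}\Bigl\{\skal{a_k}{y-T(a_k)}+\sum_{j=0}^{k-1}\skal{a_j}{T(a_{j+1})-T(a_j)}\Bigr\}.
\end{equation}

\begin{definition}[Brenier distribution function (BDF)]
Let $T$ be a cyclically monotone map, defined on a subset of $M$ of full $\mu$-measure, with $T\#\mu=\nu$ and potential $\psi$. A BDF of $\mu$ with respect to $\nu$ is a map $F\colon\R^d\to N$ with
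\begin{equation}\label{eq:F}
F(x)\in\argmin_{y\in N}\bigl\{\psi(y)-\skal xy\bigr\}\qquad\text{for all }x\in\R^d .
\end{equation}
\end{definition}

Let $\mu_n$ be the empirical measure of the first $n$ terms of an i.i.d.\ sequence $X_1,X_2,\ldots\in M$ with law $\mu$. Let $\nu_n$ be the empirical measure of $n$ points of $N$, such that $\nu_n\to\nu$ weakly almost surely. This covers both an i.i.d.\ sample from $\nu$ and a deterministic grid. No independence between $\mu_n$ and $\nu_n$ is assumed.

\begin{definition}[Empirical Brenier distribution function (eBDF)]
Let $T_n$ be a cyclically monotone map on $\{X_1,\dots,X_n\}$ with $T_n\#\mu_n=\nu_n$ and potential $\psi_n$. An eBDF is a map $F_n\colon\R^d\to N$ with
\[
F_n(x)\in\argmin_{y\in N}\bigl\{\psi_n(y)-\skal xy\bigr\}\qquad\text{for all }x\in\R^d .
\]
\end{definition}

Ties may be broken in any way. The exceptional null set in the next theorem does not depend on that choice.

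\begin{theorem}[Multivariate Glivenko--Cantelli, \citealp{bss}]\label{thm:GC}
If the BDF $F$ is continuous, then almost surely
\[
\sup_{x\in\R^d}\norm{F_n(x)-F(x)}\longrightarrow0 .
\]
\end{theorem}

The proof is in Appendix~\ref{sec:main}. \citet{bss} also asked for a rate of convergence. Under quantitative hypotheses our argument gives one, proved in Appendix~\ref{sec:rate}.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Suppose that $F$ is $\alpha$-H\"older on $\R^d$ for some $\alpha\in(0,1]$, and that the density of $\nu$ is bounded away from zero on $N$. Then there is a constant $C$, independent of $n$ and of the sample, such that
\[
\sup_{x\in\R^d}\norm{F_n(x)-F(x)}\le C\bigl(W_1(F\#\mu_n,\nu)+W_1(\nu_n,\nu)\bigr)^{\gamma},
\qquad \gamma=\frac{\alpha}{(1+\alpha)(d+1)} .
\]
\end{theorem}

For $d\ge3$, the expected $W_1$-distance between a compactly supported law and the empirical measure of $n$ i.i.d.\ draws from it is $O(n^{-1/d})$ \citep[Theorem~1]{fg}. If $\nu_n$ comes from an i.i.d.\ sample, the right-hand side therefore has expectation $O(n^{-\gamma/d})$. We do not claim that this exponent is sharp. For the semi-discrete problem, \citet{gs} obtain faster local rates under stronger assumptions.

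\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Properties of the continuation to $\R^d$}\label{sec:cont}

We first record standard consequences of the definitions.\footnote{Our notation differs from that of \citet{bss}, but the objects are the same. They write \eqref{eq:rock} with permutations of a countable dense subset of the graph of $T$. This gives the same supremum, because each expression is continuous in the pairs $(a_j,T(a_j))$ and closed cycles can be deleted by \eqref{eq:cm}. They write \eqref{eq:F} as $F(x)\in\partial\psi_N^*(x)$, where $\psi_N$ equals $\psi$ on $N$ and $+\infty$ elsewhere. This is equivalent, since for a closed proper convex $f$ the set $\partial f^*(x)$ consists of the minimisers of $f-\skal{x}{\cdot}$ \citep[Theorem~23.5]{rock}.}
Each expression in \eqref{eq:rock} is $R$-Lipschitz in $y$, and is at most $0$ at $y=T(a_0)$ by \eqref{eq:cm}. So $\psi$ is finite and $R$-Lipschitz. Appending a point $a\in S$ to the chain $a_0,\dots,a_k$ shows that
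\begin{equation}\label{eq:sub}
\psi(y)\ge\psi(T(a))+\skal{a}{y-T(a)}\qquad\text{for all }y .
\end{equation}
The same holds for $\psi_n$ and $T_n$.

For $a\in\R^d$ and $y\in N$ define the \emph{gap}
\[
G(a,y)\eqdef\psi(y)-\skal ay-\min_{u\in N}\bigl\{\psi(u)-\skal au\bigr\},
\]
and define $G_n$ in the same way from $\psi_n$. Both gaps are continuous and non-negative, and they are $2R$-Lipschitz in $y$ when $a\in M$. Put $Y_i\eqdef T_n(X_i)$. By the definitions and \eqref{eq:sub},
\begin{equation}\label{eq:zero}
G(x,F(x))=G_n(x,F_n(x))=G_n(X_i,Y_i)=0\qquad(x\in\R^d,\ i\le n).
\end{equation}

For $v\in\R^d$ and $u=F(a+v)$ we have $G(a,y)-G(a,u)=G(a+v,y)+\skal v{y-u}$. Hence
\begin{equation}\label{eq:lower}
G(a,y)\ge\skal{v}{y-F(a+v)} .
\end{equation}
Now let $F$ be continuous. If $y\ne F(a)$, the right-hand side is positive for $v=t(y-F(a))$ with small $t>0$. Thus
\begin{equation}\label{eq:pos}
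G(a,y)>0\qquad\text{whenever }y\neq F(a).
\end{equation}
By \eqref{eq:sub}, $G(a,T(a))=0$ for $\mu$-almost every $a$, so $F=T$ $\mu$-almost everywhere. The compact set $F(M)\subset N$ then has full $\nu$-measure, and we obtain
\begin{equation}\label{eq:onto}
F\#\mu=\nu,\qquad F(M)=N .
\end{equation}

\subsection{A counterexample}\label{sec:counter}

\paragraph{The theorem fails for arbitrary cyclically monotone continuations.}
This example is not used in the proof. Let $\mu=\nu$ be uniform on $N=[0,1]^2$, let $\nu_n=\mu_n$, and let $T$ and $T_n$ be identity maps. By \eqref{eq:sub}, $\psi(y)=\norm y^2/2+\mathrm{const}$ on $N$, so $F$ is the projection onto the square.

Let $\hat F_n(x)$ be a sample point nearest to $x$. This map continues $T_n$ and takes values in $N$. It is cyclically monotone, being a subgradient of $x\mapsto\max_i\{\skal x{X_i}-\norm{X_i}^2/2\}$. For large $t$ it sends both $(t,0)$ and $(t,1)$ to the almost surely unique rightmost sample point, while $F$ sends them to $(1,0)$ and $(1,1)$. Hence $\sup_x\norm{\hat F_n(x)-F(x)}\ge1/2$ for every $n$.

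A result that applies to all cyclically monotone continuations with values in $N$, such as \citet[Theorem~1.1(d)]{segers}, must therefore exclude this case. Our proof uses the specific continuation through the Lipschitz bound on $\psi_n$.

\subsection{Proof of the multivariate Glivenko--Cantelli theorem}\label{sec:main}

The theorem follows from one deterministic inequality. We write $s_+=\max(s,0)$.

\begin{lemma}[Midpoint inequality]\label{lem:key}
Let $x\in\R^d$, $y=F(x)$ and $z=\frac12\bigl(F(x)+F_n(x)\bigr)$. Then
\begin{equation}\label{eq:key}
\int\bigl(G(a,y)-4R\norm{z-F(a)}\bigr)_+\,d\mu_n(a)\le 2R\,W_1(F\#\mu_n,\nu_n).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: replace $x$ by a point of $M$.}
Put $y'=F_n(x)$, and note that $z\in N$ by convexity. The quantity
\[
G(a,y)-G(a,z)+G_n(a,y')-G_n(a,z)
\]
does not depend on $a$, because the minima cancel and $y+y'-2z=0$. At $a=x$ it is at most $0$, by \eqref{eq:zero}. Drop the term $G_n(a,y')\ge0$, and then use the Lipschitz bounds and $G(a,F(a))=0$. For every $a\in M$ this gives
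\[
G(a,y)\le G(a,z)+G_n(a,z)\le 4R\norm{z-F(a)}+G_n(a,F(a)).
\]
Since $G_n\ge0$, the integrand in \eqref{eq:key} is at most $G_n(a,F(a))$.

\medskip\noindent
\textbf{Step 2: average over the sample.}
The function $h=\psi_n-\psi$ is $2R$-Lipschitz and differs from $G_n(X_i,\cdot)-G(X_i,\cdot)$ by a constant. So, by \eqref{eq:zero},
\[
h(F(X_i))-h(Y_i)=G_n(X_i,F(X_i))+G(X_i,Y_i)\ge G_n(X_i,F(X_i)).
\]
The mean of the left-hand side over $i$ is $\int h\,d(F\#\mu_n-\nu_n)\le2R\,W_1(F\#\mu_n,\nu_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:GC}]
Almost surely $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly (Lemma~\ref{lem:var}). Fix such an outcome. Since $F$ is continuous, $F\#\mu_n\to F\#\mu=\nu$ weakly. The right-hand side of \eqref{eq:key} therefore tends to $0$ (Lemma~\ref{lem:w1}).

Suppose that $\norm{F_n(x_n)-F(x_n)}\ge\varepsilon>0$ for some points $x_n$, along a subsequence. Let $y_n,z_n\in N$ be the corresponding points of Lemma~\ref{lem:key}. Along a further subsequence, $y_n\to y$ and $z_n\to z$ in $N$, with $y\ne z$. The integrands in \eqref{eq:key} then converge uniformly on $M$ to the continuous function
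\[
g(a)=\bigl(G(a,y)-4R\norm{z-F(a)}\bigr)_+ .
\]
Hence $\int g\,d\mu=0$, so $g$ vanishes on $M=\supp(\mu)$. But by \eqref{eq:onto} some $a\in M$ has $F(a)=z\neq y$, and there $g(a)=G(a,y)>0$ by \eqref{eq:pos}. This is a contradiction.
\end{proof}

\subsection{Rate of convergence}\label{sec:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $L>0$ be a H\"older constant of $F$. Put $p=1+1/\alpha$, $\delta=\diam(N)$ and $w_n=W_1(F\#\mu_n,\nu)+W_1(\nu_n,\nu)$. In \eqref{eq:lower} take $v$ in the direction of $y-F(a)$, with $L\norm v^\alpha=\frac12\norm{y-F(a)}$. This gives
\[
G(a,y)\ge\kappa\norm{y-F(a)}^p,\qquad\kappa=\tfrac12(2L)^{-1/\alpha}.
\]
Fix $x$, and let $y,z$ be as in Lemma~\ref{lem:key}. The function $f(u)=(\kappa\norm{y-u}^p-4R\norm{z-u})_+$ is Lipschitz on $N$ with constant $K=4R+\kappa p\delta^{p-1}$. By \eqref{eq:key},
\[
\int f\,d\nu\le\int f\,d(F\#\mu_n)+Kw_n\le(2R+K)\,w_n .
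\]
Put $m=f(z)=\kappa\norm{y-z}^p$ and $\theta=m/(2K\delta)\le1$. The set $z+\theta(N-z)$ lies in $N$, and $f\ge m/2$ on it. By the lower bound on the density, its $\nu$-measure is at least $c\,\theta^d$, where $c>0$ depends only on $\nu$. Therefore
\[
\frac{c\,m^{d+1}}{2(2K\delta)^d}\le(2R+K)\,w_n .
\]
The claim follows, since $\norm{F_n(x)-F(x)}=2(m/\kappa)^{1/p}$ and $\gamma=1/(p(d+1))$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

\begin{lemma}[Convergence of empirical measures, \citealp{var}]\label{lem:var}
The empirical measures of an i.i.d.\ sequence in a compact subset of $\R^d$ almost surely converge weakly to the common law.
\end{lemma}

\begin{proof}
Apply the strong law of large numbers to each of the countably many monomials. Their span is uniformly dense in the continuous functions on the compact set.
\end{proof}

\begin{lemma}[Weak convergence and $W_1$]\label{lem:w1}
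If probability measures $\rho_n$ and $\rho_n'$ on $N$ have the same weak limit, then $W_1(\rho_n,\rho_n')\to0$.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, take a continuous partition of unity $\chi_1,\dots,\chi_k$ on $N$, with $\chi_j$ supported within distance $\varepsilon$ of a point $u_j\in N$. Let $f$ be $1$-Lipschitz, normalised by $f(u_1)=0$. Then $|f-\sum_jf(u_j)\chi_j|\le\varepsilon$ and $|f(u_j)|\le\diam(N)$. Hence
\[
W_1(\rho_n,\rho_n')\le2\varepsilon+\diam(N)\sum_{j=1}^k\Bigl|\int\chi_j\,d(\rho_n-\rho_n')\Bigr| ,
\]
and the sum tends to $0$.
\end{proof}

\end{document}
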